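# Optimization over the Efficient Set: The Limits of Screening beyond Complete Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson and Sayin screen the problem of optimizing over the efficient set for complete efficiency, which one linear program detects and which makes the linear relaxation exact. This paper determines how far that screen extends. The relaxation is exact for every objective and any $k$ linear side constraints precisely when all faces of dimension at most $k$ are efficient. For fixed $k$ and a fixed number $p$ of criteria, detecting this property is polynomial if $p\le k+1$ and coNP-complete otherwise. If the property must survive small changes in the criteria, detection is polynomial if $p\le 2k+1$ and coNP-complete otherwise. In particular, it is coNP-complete to decide whether all extreme points of a nondegenerate bicriterion program are efficient. For $p\ge 2k+2$, we also give programs with $n$ variables and at most $3n$ constraints, with no bound on the data, for which every test that is linear in the last criterion needs $2^{\Omega(n/\log n)}$ inequalities.

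**Key Words.** Multiple objective linear programming, efficient set, complete efficiency, computational complexity, deformed products.

## 1. Introduction

The problem (P) of maximizing a linear function over the efficient set of a multiple objective linear program goes back to Philip (Ref. 1) and is NP-hard (Ref. 2). Benson and Sayin (Ref. 3) proposed checking for four easy cases before attempting a global method. Their first case is complete efficiency, in which every feasible point is efficient. It does not depend on the function being maximized, it is detected by one linear program (Refs. 4–5), and it allows problem (P) to be replaced by its linear relaxation.

Complete efficiency is more than this replacement needs. Efficiency of all extreme points is enough. Indeed, that condition says exactly that the fourth case of Ref. 3, the relaxation case, holds for every objective. Malinowska and Torres (Ref. 6) check it by enumerating extreme points, and they show by example that it is weaker than complete efficiency. Between the two conditions lie those which require efficiency of all faces up to a given dimension $k$. It is natural to ask which of these can be screened for cheaply.

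The closest earlier work concerns projections of polytopes. Goldfarb (Ref. 7) found cubes whose vertices all survive a projection to the plane. Deformed cubes and deformed products of even polygons can retain all their $k$-dimensional faces in dimension $2k+2$ (Refs. 8–11), and topological obstructions apply in lower dimensions (Refs. 12–13). These results concern existence rather than recognition. Tiwary (Ref. 14) proved that it is hard to compare a projection with a given polytope when the dimension of the image is part of the input. Hardness results for one-parameter linear programs (Refs. 15–16) concern whether some point of the parametric path has a given property. None of them decides how hard it is to tell whether the path visits every vertex.

In this paper, the detection problem is classified for every fixed $k$ and every fixed number $p$ of criteria. An elementary reduction gives hardness from $p=k+2$ on, but it relies on exact ties among criterion values. When stability under perturbation is required, the threshold moves to $p=2k+2$. The main result, Theorem 3.4, is the construction that attains this second threshold. It encodes the signs of an arbitrary quadratic function of binary variables in the efficiency of faces of a deformed product of segments and hexagons. It also gives an unconditional lower bound on the size of linear tests. To our knowledge, these lower bounds are new even for $k=0$ and $p=2$.

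Section 2 defines the two cases to be studied. Section 3 contains the structural results and the construction. Section 4 derives the classification and the size bound, and Section 5 concludes.

## 2. Definitions and Preliminaries

Let $X=\{x\in R^n\mid Ax\le b\}$ be nonempty and compact, and let $C$ be a matrix with rows $c_1^T,\dots,c_p^T$, where $p\ge2$. Consider

$$(\mathrm{MOLP})\qquad \mathrm{Vmax}\ Cx,\quad\text{s.t. }x\in X.$$

A point $x\in X$ is efficient if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. With $X_E$ denoting the efficient set, problem (P) is

$$(\mathrm P)\qquad \max\ \langle d,x\rangle,\quad\text{s.t. }x\in X_E.$$

Its relaxation replaces $X_E$ by $X$. Complete efficiency means that $X_E=X$.

Faces are nonempty, and $X$ is a face of itself. For a face $F$, let $A_F$ consist of the rows of $A$ that are tight on all of $F$. The face is called efficient if $F\subseteq X_E$. It is well known (Ref. 17) that this holds if and only if one relative interior point of $F$ is efficient, and also if and only if

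$$c_p+\sum_{i<p}\lambda_ic_i=A_F^T\nu\quad\text{for some }\lambda>0,\ \nu\ge0.\tag{1}$$

We write $e$ for a vector of ones and $e^1$ for the first unit vector. Fix an integer $k\ge0$. The two extensions of complete efficiency are as follows.

**Case A. $k$-Efficiency.** Every face of $X$ of dimension at most $k$ is efficient.

**Case B. Stable $k$-Efficiency.** Case A holds for all criterion matrices in some neighborhood of $C$.

**Example 2.1.** Let $X=\{x\in R^2\mid |x_1|\le1,\ x_1+|x_2|\le2\}$, with criteria $-x_2$ and $x_2+\theta x_1$. For $\theta=0$, the problem is completely efficient. For $0<\theta<1$, it is stably 0-efficient, although no interior point is efficient. For $\theta<0$, the extreme points $(1,\pm1)$ are dominated.

In complexity statements, $k$ and $p$ are fixed, and the input consists of rational $A,b,C$ in binary. We also use a measure that does not depend on complexity assumptions.

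**Definition 2.1.** Fix $X$ and $c_1,\dots,c_{p-1}$. A *linear test* for a property is a finite system of linear equations and weak or strict linear inequalities, in $c_p$ and auxiliary variables $u$, which is solvable in $u$ exactly when problem (MOLP) has the property. Its *size* is its number of inequalities. Its coefficients may depend arbitrarily on the fixed data.

System (1) with $F=X$ is a linear test for complete efficiency. Its size is at most $p-1$ plus the number of rows of $A$.

## 3. Theoretical Prerequisites

The first result explains the role of Case A in problem (P).

**Theorem 3.1.** Problem (MOLP) is $k$-efficient if and only if every feasible linear program

$$\max\ \langle d,x\rangle,\quad\text{s.t. }x\in X,\ Hx\le h,$$

in which $H$ has at most $k$ rows has an optimal solution in $X_E$. In that case, all its extreme point optimal solutions belong to $X_E$.

**Proof.** Let $x$ be an extreme point of such a program, and let $F$ be the face of $X$ with $x$ in its relative interior. If $\dim F>k$, some $y\ne0$ parallel to $F$ satisfies $Hy=0$, which contradicts extremality. Thus $k$-efficiency gives $x\in X_E$.

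Conversely, let $x$ lie in the relative interior of a face $F$ with $\dim F\le k$. Choose $H$ with $\dim F$ rows so that it is injective on $F$, and put $h=Hx$. Then $x$ is an extreme point of the constrained region, so it is the unique optimum for some $d$. Hence $x\in X_E$. $\square$

With few criteria, Case A adds nothing to complete efficiency.

**Theorem 3.2.** If $p\le k+1$, then $k$-efficiency implies complete efficiency.

**Proof.** Let $Y=CX$ and $x\in X$. Take the largest $\tau\ge0$ for which $w=Cx-\tau e$ belongs to $Y$. Then $w$ is not an interior point of $Y$ in $R^p$, so it lies in a face $G$ of $Y$ with $\dim G\le p-1$.

Let $x'$ be an extreme point of $X\cap C^{-1}(w)$, and let $F$ be the face of $X$ with $x'$ in its relative interior. By extremality, $C$ is injective on $F$. Since $w$ is relatively interior to $CF$, we have $CF\subseteq G$. Thus $\dim F\le p-1\le k$, and $x'$ is efficient. This forces $\tau=0$. Then $Cx=Cx'$, so $x$ is efficient. $\square$

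Case B is governed by the following analogue of the projection lemma of Ref. 11.

**Lemma 3.1.** A face $F$ is efficient for all criterion matrices near $C$ if and only if

$$A_Fy\le0,\quad Cy\ge0\quad\Longrightarrow\quad y=0.\tag{2}$$

**Proof.** Under (2), if $x\in F$, $x'\in X$, and $Cx'\ge Cx$, then $x'=x$. Thus $F$ is efficient. By compactness of the unit sphere, (2) persists under small changes of $C$.

If some $y\ne0$ violates (2), then $(C+\delta ey^T)y>0$ for every $\delta>0$. For these perturbed matrices, the relative interior points of $F$ are dominated. $\square$

The next result applies a classical argument (Refs. 12–13). We use two facts from Chapter 11 of Ref. 12. First, the $k$-skeleton of any polytope of dimension at least $2k+2$ contains a homeomorphic copy of the $k$-skeleton of the $(2k+2)$-simplex. Second, by the van Kampen–Flores theorem, the latter does not embed in $R^{2k}$. Here, the $k$-skeleton is the union of the faces of dimension at most $k$.

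**Theorem 3.3.** If $p\le2k+1$ and problem (MOLP) is stably $k$-efficient, then $\dim X\le2k+1$.

**Proof.** Map each point $x$ of the $k$-skeleton to $Cx$ modulo the line spanned by $e$. If two points have the same image, their criterion vectors are comparable, and (2) shows that the points coincide. The skeleton is compact, so it embeds in $R^{p-1}$ and hence in $R^{2k}$. The two facts above complete the proof. $\square$

We now construct the examples. For the rest of this section, let $m,M\ge1$ be integers, and put

$$p=2k+2,\qquad n=p+2m,\qquad J=\{3,5,\dots,p-1\},\qquad N=\{p+1,\dots,n+p\}.$$

Thus $|J|=k$ and $|N|=n$. Define linear forms $g_j$ on $R^n$ by the polynomial identity

$$\sum_{j=2}^{n+p}g_j(x)\xi^{j-2}=(1-\xi)^{2k}\varphi_x(\xi),\qquad \varphi_x(\xi)=x_1+(1-\xi)\sum_{i=2}^nx_i\xi^{i-1}.$$

Let $f_1=0$, let $f_j=g_j$ for $2\le j\le p$, and let $f_j=\binom{j-3}{2k}g_j$ for $j\in N$.

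**Lemma 3.2.**

(a) The form $f_j$ involves only variables $x_i$ with $i<j$. For $2\le j\le n$, its coefficient of $x_{j-1}$ is a positive integer.

(b) The value $f_j(-e^1)$ is positive for $j\in J$, negative for $j=2,4,\dots,p$, and zero otherwise. If $y$ is not a nonnegative multiple of $-e^1$, at least $k+1$ of the values $f_j(y)$ are positive.

(c) The forms $f_j$, $j\in N$, do not involve $x_1$. They map the space of $(x_2,\dots,x_n)$ bijectively onto the set of vectors in $R^N$ with sum zero.

**Proof.** Part (a) and the first sentences of (b) and (c) follow by comparing coefficients.

If $y$ is a positive multiple of $e^1$, the rest of (b) holds because $(1-\xi)^{2k}$ has $k+1$ positive coefficients. If $y$ is not a multiple of $e^1$, then $\varphi_y$ is nonconstant and $\varphi_y(0)=\varphi_y(1)$. Its coefficients therefore change sign at least once. Multiplying a nonzero polynomial by $1-\xi$ adds at least one sign change, as in the usual proof of Descartes' rule. Hence the sequence $g_j(y)$ has at least $2k+1$ sign changes, and so at least $k+1$ positive terms.

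For (c), set $x_1=0$ and consider

$$\Gamma(\xi)=\sum_{j\ge3}g_j(x)\xi^{j-3}=(1-\xi)^{2k+1}\sum_{i=2}^nx_i\xi^{i-2}.$$

Then $\sum_{j\in N}f_j(x)=\Gamma^{(2k)}(1)/(2k)!=0$. If all these $f_j(x)$ vanish, then $\Gamma$ has degree less than $2k$ and is divisible by $(1-\xi)^{2k+1}$, so $x=0$. The map is thus injective, and both spaces have dimension $n-1$. $\square$

Let

$$q(z)=q_0+\sum_iq_iz_i+\sum_{l<i}q_{li}z_lz_i,\qquad z\in\{0,1\}^m,$$

have real coefficients in $[-M,M]$. For a parameter $0<\eta\le1$, put

$$\epsilon=\eta^3,\qquad B=6mM\,2^p(n+p)^{2k},\qquad \rho=20B/\epsilon^2.$$

The polytope $X$ is defined by $p+m$ blocks of inequalities. For $j=1,\dots,p$, block $j$ introduces the variable $x_j$ and consists of

$$f_j(x)\pm\epsilon x_j\le\rho^j.\tag{3}$$

For $i=1,\dots,m$, block $p+i$ introduces $x_\alpha$ and $x_\beta$, where $\alpha=\alpha_i=p+2i-1$ and $\beta=\beta_i=p+2i$. Let $\kappa\ge1$ be the coefficient of $x_\alpha$ in $f_\beta$, and let $L=\rho^{p+i}$. The block consists of six inequalities, labeled by $t$:

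$$\begin{array}{lll}
t=-2:& f_\beta(x)-2\epsilon x_\beta&\le4L,\\
t=-1:& f_\alpha(x)+\epsilon(\kappa x_\alpha-\epsilon x_\beta)&\le\epsilon L,\\
t=0:& f_\beta(x)-2\eta x_1&\le0,\\
t=1:& f_\alpha(x)+\eta x_1+\epsilon(\kappa x_\alpha+\epsilon x_\beta)&\le\epsilon L,\\
t=2:& f_\beta(x)-\eta x_1+\eta\sum_{l<i}q_{li}f_{\alpha_l}(x)+2\epsilon x_\beta&\le4L,\\
t=\infty:& f_\alpha(x)-2\eta x_1-\epsilon\kappa x_\alpha&\le4\epsilon L.
\end{array}\tag{4}$$

The *index* of an inequality is the subscript of the form $f_j$ with which it begins. The criteria are

$$\langle c_l,x\rangle=-f_{n+l}(x)\quad(l<p),\qquad \langle c_p,x\rangle=-f_{n+p}(x)-\eta\sum_iq_if_{\alpha_i}(x)+\eta^2q_0x_1.\tag{5}$$

Notice that $q_0,\dots,q_m$ occur only in $c_p$, and do so affinely. The coefficients of each $f_j$ have absolute sum at most $2^p(n+p)^{2k}$. Hence each left-hand side and each criterion, regarded as a polynomial in $x$ and $\eta$, has coefficients of absolute sum at most $B$.

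**Remark 3.1.** The block triangular form, the use of difference operators, and the alternate scaling of the sides of a polygon come from Refs. 8–11. Two features are added here. One is the single exceptional direction in Lemma 3.2(b), which puts certain faces on the border of efficiency. The other is the system of terms in $\eta$, which decides on which side of the border they fall.

**Lemma 3.3.** The set $X$ is a simple polytope, combinatorially the product of $p$ segments and $m$ hexagons. Its extreme points correspond to the choices of one tight inequality in each block (3) and two cyclically consecutive tight inequalities in each block (4). In particular, exactly one inequality of each index $1,\dots,n$ is tight at each extreme point.

**Proof.** We show by induction on $h$ that, over every solution of the earlier blocks, block $h$ defines a segment or a hexagon whose coordinates have absolute value at most $5\rho^h/\epsilon$. By induction, the earlier variables contribute at most

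$$5B\rho^{h-1}/\epsilon=\epsilon\rho^h/4$$

in absolute value to each inequality of block $h$. This proves the assertion for (3).

For (4), put $u=\kappa x_\alpha/L$ and $w=\epsilon x_\beta/L$. The inequalities become

$$u+tw\le t^2+\delta_t\quad(t=-2,\dots,2),\qquad -u\le4+\delta_\infty,$$

where all $|\delta_t|\le1/4$. The numbers $t^2+\delta_t$ have positive second differences. Thus all five lines occur, in order, in the graph of $\min_t(t^2+\delta_t-tw)$. Its four breakpoints have $u\ge-11/4$, so they satisfy the last inequality strictly. We obtain a hexagon with the stated order of sides, on which $|u|,|w|\le17/4$. This completes the induction.

At any point of $X$, the tight rows of a block are linearly independent in that block's own variables. By triangularity, all tight rows are independent. The description of the extreme points follows. $\square$

**Definition 3.1.** A face is *critical of type* $z\in\{0,1\}^m$ if its tight inequalities are exactly the following:

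- the inequality $\epsilon x_1\le\rho$;
- one inequality from each of the blocks $2,4,\dots,p$;
- in block $p+i$, the pair $\{-2,-1\}$ if $z_i=0$, and the pair $\{1,2\}$ if $z_i=1$.

There are $2^{k+1}$ critical faces of each type, and each has dimension $k$.

**Theorem 3.4.** There is an $\bar\eta>0$, depending only on $k,m,M$, such that the following hold for $0<\eta\le\bar\eta$ and every face $F$ of dimension at most $k$.

(a) If $F$ is not critical, or is critical of a type $z$ with $q(z)\ge1$, then $F$ satisfies (2).

(b) If $F$ is critical of a type $z$ with $q(z)\le-1$, then some $y$ satisfies $A_Fy<0$ and $Cy>0$. In particular, $F$ is not efficient.

**Proof.** All constants in $O(\cdot)$ depend only on $k,m,M$. Choose an extreme point of $F$. For $j\le n$, let $r_j$ be the left-hand side of its tight inequality of index $j$. Put $r_{n+l}=-\langle c_l,\cdot\rangle$ for $l=1,\dots,p$.

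Let $I\subseteq\{1,\dots,n\}$ index those of the chosen inequalities that are not tight on all of $F$. Then $|I|=\dim F\le k$, and the system in (2) is

$$r_j(y)\le0,\qquad j\notin I.\tag{6}$$

Let $r_j^0$ be $r_j$ with the terms containing $\epsilon$ deleted. Coefficientwise, $r_j=r_j^0+O(\eta^3)$ and $r_j=f_j+O(\eta)$.

*Step 1. An identity.* Assign to the six inequalities in (4) their coefficients of the explicitly displayed term $\eta x_1$, namely

$$0,\ 0,\ -2,\ 1,\ -1,\ -2.$$

The sum over a cyclically consecutive pair is zero for $\{-2,-1\}$ and $\{1,2\}$. It is at most $-1$ for the other four pairs.

Let $S$ be the sum of the assigned numbers over the $2m$ chosen inequalities from (4). Let $\sigma_i$ be the number assigned to $r_{\alpha_i}$. Put $z_i=1$ if inequality $t=2$ is chosen in block $p+i$, and $z_i=0$ otherwise. Finally, put

$$\gamma_l=q_l+\sum_{i>l}q_{li}z_i.$$

Since $\sum_{j\in N}f_j=0$, formulas (4) and (5) give

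$$\sum_{j\in N}r_j^0(x)=\eta Sx_1+\eta\sum_l\gamma_lf_{\alpha_l}(x)-\eta^2q_0x_1.$$

Substituting $f_{\alpha_l}(x)=r^0_{\alpha_l}(x)-\eta\sigma_lx_1$, we obtain

$$\sum_{j\in N}\mu_jr_j^0(x)=-\Phi x_1,\qquad \Phi=-\eta S+\eta^2\Big(q_0+\sum_l\gamma_l\sigma_l\Big).\tag{7}$$

Here, $\mu_{\alpha_l}=1-\eta\gamma_l$, and all other $\mu_j$ equal one. For small $\eta$, all $\mu_j$ are positive.

If every chosen pair is $\{-2,-1\}$ or $\{1,2\}$, then $S=0$ and $\sigma_l=z_l$, so

$$\Phi=\eta^2q(z).\tag{8}$$

Otherwise $S\le-1$, so that, for small $\eta$,

$$\Phi\ge\eta-O(\eta^2)\ge\eta^2.\tag{9}$$

*Step 2. Proof of (a).* Suppose that (a) fails along a sequence $\eta\to0$, with $q$ allowed to vary. Pass to a subsequence on which the labels of the chosen inequalities and the set $I$ are fixed, and unit solutions $y$ of (6) converge to some $\bar y$. Then $f_j(\bar y)\le0$ for $j\notin I$. By Lemma 3.2(b),

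$$\bar y=-e^1,\qquad I=J.$$

Eventually $y_1<0$, and $r_1(y)\le0$ forces $r_1(x)=\epsilon x_1$. Consequently, either $F$ is critical and (8) applies, or (9) applies. Under the hypothesis of (a), both give $\Phi\ge\eta^2$. Since $N\cap J=\emptyset$, relations (6) and (7) yield

$$0\ge\sum_{j\in N}\mu_jr_j(y)=\Phi|y_1|+O(\eta^3)>0$$

for small $\eta$. This is a contradiction.

*Step 3. Proof of (b).* Here, $I=J$ and $\Phi\le-\eta^2$. Put $y_1=-1$ and $\delta=\eta^2/(2n)$, and consider the equations

$$r_j^0(y)=-\delta,\qquad j\in N\setminus\{n+p\}.$$

They prescribe values $f_j(y)=O(\eta)$, first for $j=\alpha_l$ and $n<j<n+p$, and then for $j=\beta_l$. By Lemma 3.2(c), they have a solution $y=-e^1+O(\eta)$. For small $\eta$, identity (7) gives

$$r^0_{n+p}(y)=\Phi+\delta\sum_{j\in N\setminus\{n+p\}}\mu_j\le-\eta^2+n\delta\le-\delta.$$

Thus $r_j(y)\le-\delta+O(\eta^3)<0$ for every $j\in N$. For $j=2,4,\dots,p$, we have $r_j(y)=f_j(-e^1)+O(\eta)<0$. Finally, $r_1(y)=-\epsilon<0$. All inequalities in (6) are therefore strict, as required. $\square$

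**Lemma 3.4.** If $q$ has integer coefficients, conclusions (a) and (b) of Theorem 3.4 hold for $\eta_0=1/(2B^n)$. For fixed $k$, the resulting instance can be written down in time polynomial in $m$ and $\log M$.

**Proof.** Stack $A$ and $-C$ to form a matrix $D(\eta)$, which has rank $n$. Each $n\times n$ minor is an integer polynomial in $\eta$ whose coefficients have absolute sum at most $B^n$. If the minor is not identically zero, its lowest-order term determines its sign throughout $(0,\eta_0]$.

The signs of the maximal minors of a matrix of full column rank determine the set of sign vectors of its column space (Ref. 18, Chapter 3). Hence the set of sign vectors of $D(\eta)y$, $y\in R^n$, is constant on $(0,\eta_0]$. Conclusions (a) and (b) depend only on this set and on the tight sets of the faces, which are fixed by Lemma 3.3. They hold for small $\eta$, so they hold at $\eta_0$. Each number in (3)–(5) then has $O(n^2\log B)$ bits. $\square$

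## 4. Detecting the Two Cases

Both detection problems belong to coNP. A certificate of failure lists the tight inequalities of an offending face. Linear programming finds its dimension and checks that (1), in Case A, or (2), in Case B, fails.

**Case A. $k$-Efficiency.** The reduction below uses a familiar device, a knapsack constraint which cuts certain faces only if a subset sum is attained (compare Refs. 19–20).

**Theorem 4.1.** Detecting $k$-efficiency takes one linear program if $p\le k+1$. It is coNP-complete if $p\ge k+2$, even when $X$ is simple.

**Proof.** The first assertion follows from Theorem 3.2 and the test of Ref. 5. Since a criterion may be repeated, it remains to treat $p=k+2$.

Given a positive integer vector $a\in R^m$ and a positive integer $a_0$, it is NP-complete to decide whether $\langle a,z\rangle=a_0$ for some binary $z$ (Ref. 21). Let

$$Z=[0,1]^m\times\{s\in R^p\mid s\ge0,\ \langle e,s\rangle\le1\},$$

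$$X=\{(z,s)\in Z\mid\langle a,z\rangle\le a_0-\tfrac12+s_1\}.$$

The cutting hyperplane contains no extreme point of $Z$, so $X$ is simple. Let criterion $i$ be $\langle e,s\rangle-(p+1)s_i$.

Adding criterion $i$ to the sum of all criteria gives $-(p+1)s_i$. Thus every feasible point with $s_i=0$ is efficient. If $s>0$, the feasible point $(0,s-\tau e)$ dominates $(z,s)$ for small $\tau>0$. Hence a face is inefficient exactly when $s>0$ on its relative interior.

Let $(z,s)$ be relatively interior to an inefficient face $F$ of $X$, and to a face $G$ of $Z$. Then $\dim G\ge p-1=k+1$, with equality only if $z$ is binary and $\langle e,s\rangle=1$. Also $\dim F\ge\dim G-1$, with equality only if the cut is tight. Therefore $\dim F\le k$ implies that $z$ is binary and

$$\langle a,z\rangle=a_0-\tfrac12+s_1,\qquad 0<s_1<1.$$

By integrality, $\langle a,z\rangle=a_0$.

Conversely, any such binary $z$ gives the inefficient $k$-dimensional face

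$$\{z\}\times\{s\ge0\mid\langle e,s\rangle=1,\ s_1=\tfrac12\}.\qquad\square$$

**Case B. Stable $k$-Efficiency.** The criteria just used ignore $z$, so that reduction says nothing about stable instances. For these, the threshold is different.

**Theorem 4.2.** Stable $k$-efficiency can be detected in polynomial time if $p\le2k+1$. Its detection is coNP-complete if $p\ge2k+2$. In the latter range, even when $X$ is combinatorially a product of segments and hexagons, it is NP-hard to distinguish between the following alternatives:

(i) the instance is $k$-efficient, and remains so under all sufficiently small changes of $A,b,C$;

(ii) the instance is not $k$-efficient, and no sufficiently small change of $A,b,C$ makes it so.

**Proof.** Suppose that $p\le2k+1$, and compute $\dim X$. If it exceeds $2k+1$, reject by Theorem 3.3. Otherwise, every face is obtained by making at most $2k+1$ inequalities tight. There are polynomially many such choices, and (2) can be checked for each by linear programming.

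For hardness, it again suffices to treat $p=2k+2$. Given a graph on $m$ nodes with edge set $E$ and an integer $1\le K\le m$, put

$$q(z)=2\Big(K-\sum_iz_i+\sum_{\{l,i\}\in E}z_lz_i\Big)-1.$$

All values of $q$ are odd. An independent set of size $K$ gives the value $-1$. Conversely, if $q(z)\le-1$, deleting one endpoint of each edge within the support of $z$ leaves an independent set of size at least $K$. Deciding whether such a set exists is NP-complete (Ref. 21).

Construct the instance of Lemma 3.4. If there is no such set, every face of dimension at most $k$ satisfies (2). If there is one, some critical face has a direction as in Theorem 3.4(b). Both conditions are open in $A$ and $C$. Since $X$ is compact and its tight rows are always independent, small changes of $A,b$ also preserve the tight sets of its faces. This gives (i) and (ii), respectively. $\square$

**Remark 4.1.** Take $k=0$ and $p=2$. By Theorem 3.1, it is coNP-complete to decide whether the relaxation case of Ref. 3 holds for every $d$, even for nondegenerate bicriterion programs. Moreover, the choice $q(z)=2\sum_{\{l,i\}\in E}z_lz_i-1$ produces exactly two inefficient extreme points for each independent set. Counting independent sets is #P-hard (Ref. 22), so counting the efficient extreme points of these programs is #P-hard as well.

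The last result requires no complexity assumption. The nonnegative rank $\operatorname{rk}_+T$ is the least number of nonnegative rank-one matrices with sum $T$. For a graph, let $T$ have one row for each facet inequality $\langle a,z\rangle\le a_0$ of the independent set polytope, written with integer coefficients. Let it have one column for each independent set $z$, and entries $a_0-\langle a,z\rangle$. Göös, Jain, and Watson (Ref. 23, Theorem 1 and Fact 2) give a family of $m$-node graphs with

$$\operatorname{rk}_+T\ge2^{\Omega(m/\log m)}.$$

We combine this with the factorization argument of Yannakakis (Ref. 24).

**Theorem 4.3.** Fix $k\ge0$ and $p\ge2k+2$. For infinitely many $n$, there are a simple polytope $X\subset R^n$ with at most $3n$ facets and criteria $c_1,\dots,c_{p-1}$ such that every linear test for $k$-efficiency has size $2^{\Omega(n/\log n)}$. The same holds for stable $k$-efficiency. The data are rational, but no bound on their length is asserted.

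**Proof.** By repeating $c_1$, we may assume that $p=2k+2$. Take one of the graphs above, with edge set $E$ and matrix $T$.

The nonnegative matrices of a given shape with nonnegative rank at most $r$ form a closed set. Indeed, in a convergent sequence the nonnegative summands are bounded, so they converge along a subsequence. We may therefore choose a positive integer $\Lambda$ such that adding $2/\Lambda$ to every entry of $T$ does not lower its nonnegative rank.

For each facet inequality, put $\theta^a=(\Lambda a_0+1,-\Lambda a)\in R^{m+1}$. Let $M=1+\max_a\|\theta^a\|_1$. For $\theta\in[-M,M]^{m+1}$, define

$$q_\theta(z)=\theta_0+\sum_i\theta_iz_i+M\sum_{\{l,i\}\in E}z_lz_i.$$

Apply Theorem 3.4 with one rational $\eta\le\bar\eta$. Then $X$ and $c_1,\dots,c_{p-1}$ do not depend on $\theta$, while $c_p=c_p(\theta)$ is affine. The polytope has $2p+6m\le3n$ facets.

Suppose that a linear test for either property has size $s$. Substitute $c_p(\theta)$ into it and add the $2m+2$ inequalities $-M\le\theta_i\le M$. Let $\Omega$ be the resulting set of solutions $(\theta,u)$.

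We have $q_{\theta^a}(z)\ge1$ for every binary $z$. For independent sets this follows from the facet inequality, and otherwise from the choice of $M$. By Theorem 3.4(a), there is a point $(\theta^a,u^a)\in\Omega$.

On the other hand, Theorem 3.4(b) shows that $q_\theta(z)+1>0$ on $\Omega$ for every binary $z$. Since $\Omega$ is nonempty, its closure is the polyhedron obtained by making all its inequalities weak. By Farkas' lemma, on this polyhedron the affine function $q_\theta(z)+1$ of $\theta$ is a nonnegative combination of the $s+2m+2$ slacks and the constant one.

Evaluate these representations at the points $(\theta^a,u^a)$, for independent sets $z$. It follows that the matrix with entries

$$q_{\theta^a}(z)+1=\Lambda\big(a_0-\langle a,z\rangle\big)+2$$

has nonnegative rank at most $s+2m+3$. By the choice of $\Lambda$,

$$s\ge\operatorname{rk}_+T-2m-3.$$

Since $n=p+2m$, the theorem follows. $\square$

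**Remark 4.2.** One copy of (1) for each face of dimension at most $k$ is a linear test for $k$-efficiency. For polytopes with at most $3n$ inequalities, its size is $2^{O(n)}$. Thus, for Case A, Theorem 4.3 is tight up to a factor $O(\log n)$ in the exponent.

## 5. Conclusions

The solution procedure that Benson and Sayin use under complete efficiency remains valid whenever all extreme points are efficient. It also tolerates $k$ side constraints under $k$-efficiency. Their detection procedure does not extend in the same way. Unless P = NP, Case A can be detected in polynomial time only for those fixed $k$ and $p$ for which it coincides with complete efficiency. Under the same assumption, Case B can be so detected only when topology bounds the dimension of the feasible set.

The hardness reductions use numbers of exponential magnitude, and hardness in the strong sense is not claimed. The results also concern exactness for all objectives at once, so they do not diminish the value of checking the relaxation for one given objective.

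## References

1. PHILIP, J., *Algorithms for the Vector Maximization Problem*, Mathematical Programming, Vol. 2, pp. 207–229, 1972.
2. KUNO, T., *Linear Optimization over Efficient Sets*, RIMS Kôkyûroku, Vol. 1676, Kyoto University.
3. BENSON, H. P., and SAYIN, S., *Optimization over the Efficient Set: Four Special Cases*, Journal of Optimization Theory and Applications, Vol. 80, pp. 3–18, 1994.
4. BENVENISTE, M., *Testing for Complete Efficiency in a Vector Maximization Problem*, Mathematical Programming, Vol. 12, pp. 285–288, 1977.
5. BENSON, H. P., *Complete Efficiency and the Initialization of Algorithms for Multiple Objective Programming*, Operations Research Letters, Vol. 10, pp. 481–487, 1991.
6. MALINOWSKA, A. B., and TORRES, D. F. M., *A Computational Approach to Essential and Nonessential Objective Functions in Linear Multicriteria Optimization*, arXiv:0706.1192, 2007.
7. GOLDFARB, D., *Worst Case Complexity of the Shadow Vertex Simplex Algorithm*, Technical Report, Columbia University, 1983.
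8. AMENTA, N., and ZIEGLER, G. M., *Deformed Products and Maximal Shadows of Polytopes*, Contemporary Mathematics, Vol. 223, pp. 57–90, 1999.
9. JOSWIG, M., and ZIEGLER, G. M., *Neighborly Cubical Polytopes*, Discrete and Computational Geometry, Vol. 24, pp. 325–344, 2000.
10. ZIEGLER, G. M., *Projected Products of Polytopes*, arXiv:math/0407042, 2004.
11. SANYAL, R., and ZIEGLER, G. M., *Construction and Analysis of Projected Deformed Products*, arXiv:0710.2162, 2007.
12. GRÜNBAUM, B., *Convex Polytopes*, Second Edition, Springer, New York, 2003.
13. RÖRIG, T., and SANYAL, R., *Non-Projectability of Polytope Skeleta*, arXiv:0908.0845, 2009.
14. TIWARY, H. R., *On Computing the Shadows and Slices of Polytopes*, arXiv:0804.4150, 2008.
15. DISSER, Y., and SKUTELLA, M., *The Simplex Algorithm Is NP-Mighty*, Proceedings of the 26th ACM–SIAM Symposium on Discrete Algorithms, 2015.
16. SUGISHITA, N., and CARVALHO, M., *Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable*, arXiv:2510.21126, 2025.
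17. STEUER, R. E., *Multiple Criteria Optimization: Theory, Computation, and Application*, Wiley, New York, 1986.
18. BJÖRNER, A., LAS VERGNAS, M., STURMFELS, B., WHITE, N., and ZIEGLER, G. M., *Oriented Matroids*, Second Edition, Cambridge University Press, 1999.
19. CHANDRASEKARAN, R., KABADI, S. N., and MURTY, K. G., *Some NP-Complete Problems in Linear Programming*, Operations Research Letters, Vol. 1, pp. 101–104, 1982.
20. ANGULO, G., AHMED, S., DEY, S. S., and KAIBEL, V., *Forbidden Vertices*, arXiv:1309.2545, 2013.
21. GAREY, M. R., and JOHNSON, D. S., *Computers and Intractability*, Freeman, San Francisco, 1979.
22. PROVAN, J. S., and BALL, M. O., *The Complexity of Counting Cuts and of Computing the Probability That a Graph Is Connected*, SIAM Journal on Computing, Vol. 12, pp. 777–788, 1983.
23. GÖÖS, M., JAIN, R., and WATSON, T., *Extension Complexity of Independent Set Polytopes*, arXiv:1604.07062, 2016.
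24. YANNAKAKIS, M., *Expressing Combinatorial Optimization Problems by Linear Programs*, Journal of Computer and System Sciences, Vol. 43, pp. 441–466, 1991.
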